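# Symmetry Switching in Adaptive Estimation of the Noise Subspace

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Newton-type algorithm of Mathew, Reddy, and Dasgupta steers its first eigenvector estimate towards the noise subspace. We ask what the estimate does once it is there. We consider real sinusoids in i.i.d. noise with a log-concave density, a growing data window, and a noise subspace of dimension at least two. For almost every initial vector, the direction of the estimate has no limit: it switches forever between nearly symmetric and nearly skew-symmetric vectors.

We also count the switches. For fixed $u>1$, their number between samples $n$ and $un$, divided by $n^{1/6}(\ln n)^{-1/3}$, converges in distribution to an explicit local-time integral. The limit depends neither on the signal-to-noise ratio nor on the noise density. For a two-dimensional noise subspace, forward-backward averaging reduces the count to one that is bounded in probability.

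## I. INTRODUCTION

Eigenstructure methods recover the frequencies of sinusoids from the minimum eigenvectors of a covariance matrix. Mathew, Reddy, and Dasgupta [1] estimate these vectors with a chain of Newton-type units. The first unit produces a vector $a(n)$ from the data covariance matrix $R(n)$. The second works on the inflated matrix $R_2(n)=R(n)+\alpha a(n)a^T(n)$, and so on.

Theorem 1 of [1] states that a suitably initialized $a(n)$ approaches the noise *subspace*. The analysis of the second unit uses more, namely that $R_2(n)$ has a limit [1, (4.20)]. The distinction matters when the minimum eigenvalue is repeated, as it is in the stationary experiment of [1]. Does $a(n)$ then settle on one noise eigenvector, and if not, how often does it change its choice?

Several earlier results bear on this question. For independent Gaussian snapshots, Anderson [2] showed that sample eigenvectors at a repeated eigenvalue are asymptotically uniform in the eigenspace. Time series behave differently, because a symmetric Toeplitz matrix has a basis of symmetric and skew-symmetric eigenvectors [3]. Delmas [4] used this structure in a fixed-gain variance analysis of an adaptive algorithm. Recent guarantees for parallel deflation [5] depend on gaps between eigenvalues. Gap-free results for streaming algorithms, such as [6], bound the part of the estimate outside a cluster of eigenvalues. None of these describes the motion inside the eigenspace, and we know of no earlier count of switches.

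We obtain this count, with its constant, for every multiplicity. The mechanism is as follows. The matrix $R(n)$ fails to commute with time reversal only through an end effect of order $1/n$. Near an eigenvalue crossing, this term keeps the weaker symmetry component of $a(n)$ at a relative size of about $n^{-1/3}$. The log-ratio of the two components then moves like an integrated Brownian motion between reflecting barriers at $\pm\frac13\ln n$.

Section II states the main result. Section III describes the data covariance matrix, and Section IV contains the switching analysis. Section V treats the example of [1] and forward-backward averaging. Section VI concludes, and the Appendix computes the constant.

## II. FORMULATION OF THE SWITCHING PROBLEM

For integer $t$, let

$$x(t)=\sum_{p=1}^{P}A_p\sin(\omega_pt+\theta_p)+v(t), \tag{2.1}$$

with $P\ge0$, fixed phases, nonzero amplitudes, and distinct frequencies in $(0,\pi)$. Put $\mathbf x(t)=[x(t),\dots,x(t-N+1)]^T$, and define $\mathbf v(t)$ likewise. **Throughout, $M=N-2P\ge2$.** The first unit of [1] is

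$$R(k)=\frac1k\Big[\Phi_0+\sum_{t=1}^k\mathbf x(t)\mathbf x^T(t)\Big],\qquad a(k)=l(k-1)R^{-1}(k)a(k-1), \tag{2.2}$$

$$l(k-1)=\frac{1+\|a(k-1)\|^2}{(2\mu)^{-1}+2a^T(k-1)R^{-1}(k)a(k-1)}.$$

Here $\mu>0$, and the positive definite matrix $\Phi_0$ and the vector $a(0)\ne0$ are deterministic.

Identify a vector with the polynomial having its entries as coefficients. The noise subspace $\mathcal N$ consists of the multiples of $h(z)=\prod_p(1-2z\cos\omega_p+z^2)$ of degree less than $N$. It has dimension $M$, and $\Pi$ denotes the orthogonal projector onto it. We make two assumptions.

1) *Noise assumption:* The $v(t)$ are i.i.d. with zero mean, variance $\sigma^2$, and a log-concave density (for example Gaussian, Laplace, or uniform).

2) *Subspace assumption:* The angle between $a(k)$ and $\mathcal N$ tends to zero almost surely. By Lemma 1, this holds for Lebesgue-almost every $a(0)$.

The direction of $a(k)$ is unaffected by $l$ or by rescaling $R(k)$. Except in Corollary 1, we therefore take $l=1$ and $\sigma^2=1$.

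Let $J$ be the matrix that reverses the entries of a vector. The symmetric and skew-symmetric parts of $a$ are $a_\pm=(a\pm Ja)/2$. We call these the two *parities*, and set

$$Y(k)=\ln\big(\|a_+(k)\|/\|a_-(k)\|\big).$$

Fix $K>0$. A *switch* is a time interval with $Y\le-K$ at one end, $Y\ge K$ at the other, and $|Y|<K$ in between. For large $K$, the estimate turns through nearly a right angle during a switch. Let $S_K[n,n']$ be the number of switches contained in $[n,n']$.

To describe the limit, form a symmetric Toeplitz matrix whose $N$ distinct entries are independent Brownian motions. Give them unit variance rate off the main diagonal, and rate $\operatorname{Var}v^2(0)$ on it. Let $W(t)$ be its compression to $\mathcal N$.

For such a compression $A$, let $\lambda_\pm(A)$ be the smallest eigenvalue of each parity, with unit eigenvectors $e_\pm$. Define

$$\Delta=\lambda_--\lambda_+,\qquad \varsigma^2=\frac1\pi\int_{-\pi}^{\pi}\big(|e_+(e^{i\omega})|^2-|e_-(e^{i\omega})|^2\big)^2d\omega. \tag{2.3}$$

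By Lemma 2 below, near its zeros $\Delta(W(t))$ is a smooth function of $W(t)$. By first-order perturbation and Parseval's identity, its variance rate there is $\varsigma_t^2=\varsigma^2(W(t))>0$. Let $L_t$ be its local time at zero:

$$dL_t=\lim_{\epsilon\downarrow0}(2\epsilon)^{-1}\mathbf 1\{|\Delta(W(t))|<\epsilon\}\,\varsigma_t^2\,dt.$$

*Theorem 1:* Let $M\ge2$, and let assumptions 1) and 2) hold. Put $\nu_n=n^{1/6}(\ln n)^{-1/3}$. For all fixed $K>0$ and $u>1$,

$$\frac{S_K[n,un]}{\nu_n}\ \longrightarrow\ c_*\int_1^u\frac{dL_t}{(t\,\varsigma_t^2)^{1/3}}\qquad\text{in distribution}, \tag{2.4}$$

where

$$c_*=\frac{(3/2)^{2/3}\,\Gamma(2/3)}{\pi}\approx0.565.$$

The main diagonal of the Toeplitz matrix affects neither $\Delta$ nor $\varsigma$. Hence the limit depends only on $u$, $N$, and the frequencies.

*Corollary 1:* Under the same assumptions, there are almost surely infinitely many switches for every $K$. If also $\mu>\sigma^2/2$ and $\alpha>0$, then almost surely neither $a(n)$ nor $R_2(n)$ converges.

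Thus (4.20) of [1] fails in this setting. The subspace statement in Theorem 1 of [1] is not contradicted.

## III. STRUCTURE OF THE DATA COVARIANCE MATRIX

Positive constants $c,C$ may change from line to line. The symbols $\lesssim$ and $\tilde O$ hide a fixed power of $\ln n$. For a matrix, write $A^e=(A+JAJ)/2$ and $A^o=A-A^e$.

Let $R=\lim R(k)$ and $\Psi(k)=k(R(k)-R)$. The matrix $R$ is Toeplitz, and $\mathcal N$ is the eigenspace of its minimum eigenvalue $1$. Both $R$ and $\Pi$ commute with $J$.

We repeatedly use a standard *contraction estimate* for perturbed power iterations (cf. [7]). Let $G$ be positive definite. Suppose its eigenvalues are at least $\rho\in[\frac12,2]$ on an invariant subspace $\mathcal V$, and at most $\rho-\gamma\ge0$ on $\mathcal V^\perp$. Let $\phi$ be the tangent of the angle between a vector and $\mathcal V$. Multiplication by $G+E$, with $\|E\|\le\epsilon$, gives

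$$\phi'\le\frac{(\rho-\gamma)\phi+\epsilon(1+\phi)}{\rho-\epsilon(1+\phi)}\le\Big(1-\frac\gamma4\Big)\phi+3\epsilon, \tag{3.1}$$

provided that $\epsilon(1+\phi)\le\gamma/4$. If $\epsilon\ge1/n$ and initially $\epsilon(1+\phi)=o(\gamma)$, this proviso persists under iteration. After $\gamma^{-1}\ln^2n$ steps we then have $\phi\le13\epsilon/\gamma$.

*Lemma 1:* Under assumption 1), assumption 2) holds for almost every $a(0)$. Under both, $W$ can be constructed independently of $\{v(t):t\le0\}$ so that the following hold almost surely for large $n$, uniformly in $m<k$ in $[n/2,2un]$.

i) We have $\|\Psi(k)\|\lesssim n^{1/2}$ and $\|\Psi(k)-\Psi(m)\|\lesssim(k-m)^{1/2}$, and the same bounds hold for $W$. Also $\|\Pi\Psi(k)\Pi-W(k)\|\lesssim n^{0.26}$.

ii) We have $\|\Psi^o(k)\|\lesssim1$ and $\Pi\Psi^o(k)\Pi=\Upsilon+\xi(k)$. Here $\Upsilon$ depends only on $\{v(t):t\le0\}$, and $\|\sum_{m<j\le k}\xi(j)\|\lesssim(k-m)^{1/2}$.

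iii) For $k\ge n$, the angle between $a(k)$ and $\mathcal N$, and the angle turned in one step, are $\tilde O(n^{-1/2})$. Hence each switch takes $\gtrsim n^{1/2}$ steps.

*Proof:*

i) The signal-signal terms of $\Psi$ are bounded. The others are sums of centered, $N$-dependent variables, and $v$ has exponential tails. Truncation, Hoeffding's inequality on residue classes, and the Borel–Cantelli lemma give the first two bounds. The bounds for $W$ are standard.

Since $\Pi\mathbf x=\Pi\mathbf v$, the matrix $\Pi\Psi(k)\Pi$ is within $\tilde O(1)$ of the compressed Toeplitz matrix with entries $\sum_{t=1}^k[v(t)v(t+j)-\delta_{j0}]$. These sums have the same covariances as the Brownian motions defining $W$. Now apply [8, Theorem 1.2]. It implies that the partial sums of a centered, stationary, finitely dependent vector sequence with all moments can be coupled to a Brownian motion with almost sure error $o(k^\lambda)$, for any $\lambda>1/4$.

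ii) Number the entries from $0$. The $(i,j)$ entry of $J\mathbf x(t)\mathbf x^T(t)J$ is the $(i,j)$ entry of $\mathbf x\mathbf x^T$ at time $t-(N-1-i-j)$. The sum therefore telescopes:

$$\Psi^o(k)=\Phi_0^o+\Theta(\mathbf x(k))-\Theta(\mathbf x(0)),$$

where $\Theta$ is a fixed quadratic map. For $\Pi\Psi^o\Pi$, the same computation applies with $\mathbf v$ in place of $\mathbf x$. Take $\xi(k)=\Pi[\Theta(\mathbf v(k))-\mathbb E\Theta(\mathbf v(k))]\Pi$, and bound its sums as in i).

iii) Apply (3.1) from time $n/2$, with $G=R^{-1}$ and $\epsilon=\tilde O(n^{-1/2})$.

For the opening claim, fix data with $R(k)\to R$. If $\phi\le1$ at a sufficiently late time, then $\phi\to0$ by (3.1), and $k^{-1}\ln\|a(k)\|\to0$. Otherwise $\|a(k)\|$ decays exponentially. The initial vectors giving exponential decay form a linear subspace. It is proper because each step is invertible. Fubini's theorem completes the proof. ∎

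Let $\mathcal T$ be the space of symmetric Toeplitz matrices compressed to $\mathcal N$. Write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $A\in\mathcal T$, with $\lambda_3=\infty$ if $M=2$. Define the open cones

$$\mathcal U_1=\{\lambda_1<\lambda_2\},\qquad \mathcal U_2=\{\max(\lambda_+,\lambda_-)<\lambda_3,\ \ \varsigma>0,\ \ e_+^T\Upsilon e_-\ne0\}.$$

On $\mathcal U_1$ we have $\Delta\ne0$. On $\mathcal U_2$, both $\Delta$ and $\varsigma$ are smooth.

*Lemma 2:* Almost surely, $W(t)\in\mathcal U_1\cup\mathcal U_2$ for all $t>0$.

*Proof:* Write the vectors of $\mathcal N$ as $hp$, with $\deg p<M$. A Toeplitz matrix with symbol $\psi$ gives the form $(2\pi)^{-1}\int\psi|h|^2|p|^2$, which is Toeplitz in $p$. Every real symmetric Toeplitz form in $p$ arises in this way, because the Gram matrix of $\cos j\omega$, $0\le j<M$, with weight $|h|^2$ is nonsingular. Thus $\dim\mathcal T=M$, and $W$ is a nondegenerate Brownian motion in $\mathcal T$.

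Let $\lambda_1(A)$ have multiplicity $r$. By Carathéodory's representation of singular nonnegative Toeplitz forms [9, Ch. 4], the form $A-\lambda_1$ equals $\int|p|^2d\vartheta$. Here $\vartheta$ is a conjugation-symmetric positive measure with $M-r$ atoms on the unit circle. Such measures have $M-r$ parameters, so these $A$ form a semialgebraic set of codimension at least $r-1$. Brownian motion avoids semialgebraic sets of codimension at least two. This excludes $r\ge3$.

If $r=2$, the eigenspace is spanned by $q_1=(1+z)f$ and $q_2=(1-z)f$, where $f/h$ is the monic polynomial vanishing at the atoms. Since $f$ equals its reversal up to sign, $q_1$ and $q_2$ have opposite parities. Their squared moduli on the circle are not proportional, so $\varsigma>0$.

Put $\tilde v(t)=\sum_if_iv(t-i)$. Then $(q_1^T\mathbf x(t))(q_2^T\mathbf x(t))=\tilde v^2(t)-\tilde v^2(t-1)$, whence

$$q_1^T\Upsilon q_2=q_1^T\Phi_0q_2+\|f\|^2-\tilde v^2(0).$$

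For each $A$, this is almost surely nonzero. By Fubini's theorem, the semialgebraic subset of $\{r=2\}$ on which it vanishes almost surely has zero $(M-1)$-dimensional measure. Its codimension is thus at least two, and $W$, being independent of $\Upsilon$, avoids it. ∎

## IV. SWITCHING ANALYSIS

We condition on $\{v(t):t\le0\}$, so that $\Upsilon$ is fixed. Choose $d\in\{1,2\}$, a compact set $\mathcal C\subset\mathcal U_d$, and an interval $\mathcal I=[t_0,t_1]\subset[1,u]$. Let

$$\Omega_n=\{W(nt)/\sqrt n\in\mathcal C\ \text{ for all }t\in\mathcal I\}.$$

Our main task is to show that, on $\Omega_n$,

$$S_K[nt_0,nt_1]=\frac{c_*}{(\ln n)^{1/3}}\int_{nt_0}^{nt_1}\frac{dL_t}{(t\varsigma_t^2)^{1/3}}+o_P(\nu_n). \tag{4.1}$$

All pathwise statements below hold on $\Omega_n$ outside an event of probability $o(1)$. Constants may depend on $\mathcal C$.

### A. Capture by the Lowest Eigenvectors

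For $m\in n\mathcal I$, let $G_m=[R^e(m)]^{-1}$. Let $\rho_1\ge\rho_2\ge\cdots$ be its eigenvalues, with $\rho_{N+1}=0$, and choose each eigenvector to have one parity. Lemma 1 and perturbation theory within each parity give

$$\rho_j=1-\lambda_j(W(m))/m+\tilde O(n^{-0.74}),\qquad j\le M. \tag{4.2}$$

The other eigenvalues stay below $1-c$, so $\rho_d-\rho_{d+1}\ge\gamma:=cn^{-1/2}$. The first $M$ eigenvectors are within $\tilde O(n^{-1/2})$ of $\mathcal N$. The first $d$ are within $\tilde O(n^{-0.24})$ of the vectors $e_\pm(W(m))$ of matching parity. Let $\mathcal V_m$ be the span of these $d$ vectors.

If $d=2$, put $m_0=\lceil nt_0\rceil$. If $d=1$, let $m_0$ be the first time in $n\mathcal I$ with $|Y|\le K$. If there is no such time, there is no switch.

*Lemma 3:* For all $k\in n\mathcal I$ with $k\ge m_0+n^{0.51}$, the angle between $a(k)$ and $\mathcal V_k$ is $\tilde O(n^{-1/4})$.

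*Proof:* Write $m=m_0$, $G=G_m$, $a=a(m)/\|a(m)\|$, and $q=\lceil\sqrt{n\ln n}\rceil$. Among the first $d$ eigenvectors there is one, $w$, such that the part of $a$ with the parity of $w$ has norm at least $c$. Let $\rho$ be its eigenvalue.

For $j\le q$, the matrices $E_j=R^{-1}(m+j)-G$ have norm $\tilde O(n^{-3/4})$. Also $\|G\|^q$ and $\rho^{-q}$ are $n^{o(1)}$. Hence

$$a':=(G+E_q)\cdots(G+E_1)a=G^qa+\sum_{j=1}^qG^{q-j}E_jG^{j-1}a+O(n^{-1/2+o(1)}). \tag{4.3}$$

The resolvent identity gives

$$E_j=-R^{-1}(m+j)\,\frac{\Psi(m+j)-\Psi(m)}{m}\,G+\tilde O(n^{-1}).$$

Both $w$ and $G^ja$ are within $n^{-1/2+o(1)}$ of $\mathcal N$. Therefore $\rho^{-q}w^Ta'=F+O(n^{-1/2+o(1)})$, where

$$F=w^Ta-\frac1m\sum_{i=1}^qw^T\Pi\big[\mathbf v(m+i)\mathbf v^T(m+i)-I_N\big]\Pi f_i,\qquad f_i=\sum_{j=i}^q(G/\rho)^ja.$$

Given the data up to the stopping time $m$, $F$ is a quadratic polynomial in fresh noise samples. We bound its variance from below, using only properties of those data.

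For $j\le2\sqrt n$, the first $M$ eigenvalues of $(G/\rho)^j$ are at least $c$. So for $i\le\sqrt n$, the part of $\Pi f_i$ with the parity of $w$ has norm at least $c\sqrt n$. Also $\|f_{i+1}-f_i\|\le n^{o(1)}$.

For a fixed vector $f$, the form $\sum_t(w^T\mathbf v(t))(f^T\mathbf v(t))$ has symbol $\operatorname{Re}[w(z)\overline{f(z)}]$ on the unit circle. This equals $w(z)\overline{f'(z)}$, where $f'$ is the part of $f$ with the parity of $w$. By compactness, its $L^2$ norm is at least $c\|w\|\|f'\|$. The same holds with $\Pi w$ in place of $w$.

It follows that for each $i\in[N,\sqrt n]$, some monomial $v(m+i)v(m+i+j)$ with $0\le j<N$ has a coefficient of size at least $cn^{-1/2}$ in $F$. Expanding in orthogonal polynomials shows that the conditional variance of $F$ is at least $cn^{-1/2}$.

The Carbery–Wright inequality [10] states that a quadratic polynomial of a log-concave random vector obeys $\Pr\{|F|\le\epsilon(\mathbb EF^2)^{1/2}\}\le C\sqrt\epsilon$, with $C$ absolute. Thus $|F|\ge n^{-1/4}/\ln n$ outside an event of probability $o(1)$.

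By (4.3), the part of $a'$ orthogonal to $\mathcal V_m$ has norm at most $\rho_{d+1}^q+n^{-1/4+o(1)}$. At time $m+q$ we therefore have

$$\phi\lesssim n^{1/4}e^{-c\sqrt{\ln n}}.$$

With $\epsilon=\tilde O(n^{-3/4})$, this gives $\epsilon(1+\phi)=o(\gamma)$. By (3.1), $\phi\lesssim n^{-1/4}$ after $\gamma^{-1}\ln^2n$ further steps. Continue in blocks of this length, renewing $G$ at the start of each. Within a block $\mathcal V_k$ turns by $\tilde O(n^{-1/4})$, so (3.1) maintains the bound. ∎

By Lemma 1 iii), only $\tilde O(n^{0.01})$ switches in $n\mathcal I$ begin before time $m_0+n^{0.51}$. If $d=1$, none occurs later, since $\mathcal V_k$ has a single parity. In that case $L$ is constant on $n\mathcal I$, and (4.1) follows. From now on, $d=2$.

### B. Reduction to Two Coefficients

Divide the part of $n\mathcal I$ after $m_0+n^{0.51}$ into windows of length $H=\lfloor n^{2/3}\ln^{11}n\rfloor$. The last may be shorter. For a window starting at $m$, freeze $e_\pm$ and $\varsigma$ at $W(m)$, and put

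$$D(t)=e_-^TW(t)e_--e_+^TW(t)e_+.$$

Given $W(m)$, this is a Brownian motion with variance rate $\varsigma^2$. It is the linearization of $\Delta(W(t))$ at $W(m)$. The Hessian of $\Delta$ is $O(n^{-1/2})$ nearby, so throughout the window

$$|D(t)-\Delta(W(t))|\lesssim n^{1/6}. \tag{4.4}$$

Call the window *active* if $|D|\le n^{1/3}$ somewhere in it. Then $|D|\lesssim n^{1/3}$ everywhere in it.

*Lemma 4:*

i) In every window, if $|Y(k-1)|\le2K$, then

$$Y(k)-Y(k-1)=D(k)/m+\tilde O(n^{-0.74}). \tag{4.5}$$

ii) In an active window, after its first $n^{0.51}$ steps, there are vectors $\tilde b(k)=[\tilde b_+,\tilde b_-]^T$ such that $|\tilde b_\pm|=\|a_\pm\|+o(\|a\|)$ and, up to a positive factor,

$$\tilde b(k)=\begin{bmatrix}e^{g(k)/2}&\beta_+(k)\\ \beta_-(k)&e^{-g(k)/2}\end{bmatrix}\tilde b(k-1). \tag{4.6}$$

Here $g(k)=D(k)/m+\tilde O(n^{-0.74})$ and $c/n\le\beta_\pm(k)\le C/n$.

*Proof:* Choose the sign of $e_-$ so that $e_+^T\Upsilon e_-\le-c$. Let $w_\pm$ be the eigenvectors of $G=G_m$ close to $e_\pm$, with eigenvalues $\rho_\pm$. Put $E=R^{-1}(k)-G$. Lemma 1 gives $\|E\|\lesssim n^{-2/3}$ and $\|E^o\|\lesssim n^{-1}$. We also have

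$$E=-R^{-1}(k)[R(k)-R^e(m)]G,\qquad E^o=-R^{-1}(k)R^o(k)[JR(k)J]^{-1}.$$

Together with (4.2) and Lemma 1, these identities yield

$$w_\pm^TR^{-1}(k)w_\pm=1-e_\pm^TW(k)e_\pm/m+\tilde O(n^{-0.74}), \tag{4.7}$$

$$w_+^TR^{-1}(k)w_-=-e_+^T[\Upsilon+\xi(k)]e_-/m+\tilde O(n^{-1.24}). \tag{4.8}$$

Write $a_\pm=b_\pm w_\pm+r_\pm$ with $r_\pm\perp w_\pm$. Since $\mathcal V_k$ turns by $\tilde O(n^{-1/6})$ in a window, Lemma 3 gives $\|r_\pm\|\lesssim n^{-1/6}\|b\|$.

i) Here $\|a_+\|$ and $\|a_-\|$ are comparable. Up to sign, $\hat a=a_\pm(k-1)/\|a_\pm(k-1)\|$ is thus within $\tilde O(n^{-1/6})$ of $w_\pm$. It is also within $\tilde O(n^{-1/2})$ of $\mathcal N$. Consequently

$$\ln\frac{\|a_\pm(k)\|}{\|a_\pm(k-1)\|}=\hat a^T(G+E-I_N)\hat a+\tilde O(n^{-1}).$$

The first $M$ eigenvalues of $G$ differ by $O(n^{-1/2})$, so $\hat a^TG\hat a=\rho_\pm+\tilde O(n^{-5/6})$. Also $\hat a^TE\hat a=w_\pm^TEw_\pm+\tilde O(n^{-5/6})$. Now (4.7) gives (4.5).

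ii) The ratios $\|r_\pm\|/(|b_\pm|+n^{-1/4}\|b\|)$ obey (3.1) with $\epsilon=\tilde O(n^{-2/3})$, because

$$\|(Ea)_\pm\|\lesssim n^{-2/3}\|a_\pm\|+n^{-1}\|b\|.$$

They start at $\tilde O(n^{1/12})=o(\gamma/\epsilon)$. After $n^{0.51}$ steps they are therefore $\tilde O(n^{-1/6})$. The contribution of $r_+$ and $r_-$ to the next value of $b_\pm$ is then

$$\tilde O\big(n^{-5/6}|b_\pm|+n^{-13/12}\|b\|\big).$$

Hence $b(k)=A(k)b(k-1)$, where $A(k)$ has diagonal entries as in (4.7). Its off-diagonal entries are as in (4.8), with error $\tilde O(n^{-13/12})$.

It remains to remove $\xi$. Let $J_2$ be the $2\times2$ reversal matrix, and set

$$\Xi(k)=\frac1m\sum_{m<j\le k}e_+^T\xi(j)e_-=\tilde O(n^{-2/3}),\qquad\tilde b(k)=[I_2+\Xi(k)J_2]\,b(k).$$

In an active window, $A(k)$ is within $\tilde O(n^{-2/3})$ of a scalar matrix $[1+\tilde O(n^{-1/2})]I_2$. The transition matrix of $\tilde b$ is therefore

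$$A(k)+m^{-1}\big(e_+^T\xi(k)e_-\big)J_2+\tilde O(n^{-4/3}).$$

Its off-diagonal entries are $-e_+^T\Upsilon e_-/m+o(1/n)$. Dividing by the geometric mean of the diagonal entries gives (4.6). ∎

### C. Comparison with a Reflected Process

Rescale the window by

$$\Lambda=\tfrac23\ln n,\qquad\tau=\Big(\frac{m\Lambda}{\varsigma}\Big)^{2/3},\qquad B_s=\frac{D(m+\tau s)}{(\varsigma^2m\Lambda)^{1/3}},\qquad X_s=\int_0^sB_r\,dr. \tag{4.9}$$

Then $B$ is a standard Brownian motion started at $B_0$. Continue it to $s<0$ with independent increments, and let $\ell$ be its local time at zero. The window lies in $[0,T]$ for a deterministic $T=C(\ln n)^{31/3}$. A sum of consecutive terms (4.5), or of $g(k)$, equals $\Lambda$ times the increment of $X$, up to $\tilde O(n^{-0.07})$.

A *reflection* of $X$ is a path $\text{const}+X+U-V$ with values in $[-\frac12,\frac12]$. Here $U$ and $V$ are continuous and nondecreasing, and they grow only at the lower and upper endpoint, respectively. Any two reflections coincide once $X$ has had range greater than one. Starting in the remote past thus defines a unique reflection $Z$.

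Let $\mathbb M$ be the infinite measure describing two-sided Brownian motion when $B_0$ is distributed according to Lebesgue measure. We write $\mathbb M(\cdot)$ for integrals against it. The next lemma is proved in the Appendix.

*Lemma 5:* Let $T\to\infty$, $0<\delta\le\eta\to0$, and $\eta\delta^{-1/3}\to0$. There is a functional $\mathcal E\ge0$ of $B$, with $\mathbb M(\mathcal E)=o(T)$, that has the following property. Suppose a continuous function $y$ on $[s',s'']\subset[0,T]$ satisfies:

(a) $y>K$ wherever $Z\ge\eta$, and $y<-K$ wherever $Z\le-\eta$;

(b) over each switch of $y$, $X$ changes by more than $\delta$ in the same direction as $y$.

Then the number of switches of $y$ differs from $\kappa(\ell_{s''}-\ell_{s'})$ by at most $\mathcal E+C$, where

$$\kappa=(3/2)^{1/3}\,\Gamma(2/3)/\pi.$$

The path $s\mapsto X_{T-s}$ has derivative $-B_{T-s}$, and this transformation preserves $\mathbb M$. Let $\mathcal E^*$ be the functional of Lemma 5 for the reversed path.

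*Lemma 6:* The number of switches in an active window differs from $\kappa$ times the increment of $\ell$ over it by at most $\mathcal E+\mathcal E^*+C\ln^4n$.

*Proof:* Clip $Y$ to $[-2K,2K]$ and interpolate linearly in the time $s$ to obtain $y$. By (4.5), condition (b) holds with $\delta=K/\Lambda$.

*Short stretches can be discarded.* Outside an event of probability $o(1)$, two facts hold in all windows. First, $X$ has range greater than one on every interval of length $\ln^2n$. Second, $B$ varies by at most one on every interval of length $\ln^{-2}n$. Each fails on a given interval with probability at most $e^{-c\ln^2n}$, so a union bound over a grid applies. For the first, this is because a unit-time increment of $X$ is conditionally Gaussian with variance $1/3$.

Consecutive switches have opposite directions, so by (b), $B$ vanishes in their joint span. That span exceeds $\ln^{-2}n$, since otherwise $X$ would move by less than $\delta$. A stretch of length $O(\ln^2n)$ therefore contains $O(\ln^4n)$ switches.

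*The case $\tilde b_+\tilde b_-\ge0$.* This condition is preserved by (4.6). The ratio $\zeta=\tilde b_-/\tilde b_+$ evolves by the increasing map

$$\zeta\mapsto\frac{e^{-g/2}\zeta+\beta_-}{e^{g/2}+\beta_+\zeta}.$$

Since $|g|\lesssim n^{-2/3}$, this map adds at least $c/n$ whenever $\zeta\le n^{-1/3}\ln^{-C}n$. After $n^{2/3}=o(\tau)$ steps, $\zeta$ thus stays above that level. The same holds for $1/\zeta$. Hence $\tilde Y=-\ln\zeta$ satisfies $|\tilde Y|\le\Lambda/2+C\ln\ln n$. Moreover,

$$\tilde Y(k)-\tilde Y(k-1)=g+\ln\big(1+\beta_+e^{-g/2-\tilde Y(k-1)}\big)-\ln\big(1+\beta_-e^{g/2+\tilde Y(k-1)}\big).$$

Sum the last logarithm over the steps with $\tilde Y(k-1)\le\Lambda/2-12\ln\ln n$. The result is at most $CHn^{-2/3}\ln^{-12}n=o(1)$. The other logarithm obeys the symmetric bound.

Put $\eta_0=C\ln\ln n/\ln n$. We have shown that the interpolated path $\tilde y=\tilde Y/\Lambda$ satisfies $|\tilde y|\le\frac12+\eta_0$ and is within $\eta_0$ of a path $\text{const}+X+U'-V'$. The nondecreasing terms $U'$ and $V'$ grow only where $\tilde y\le-\frac12+\eta_0$ and $\tilde y\ge\frac12-\eta_0$, respectively.

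Start a reflection $Z'$ within $\eta_0$ of $\tilde y$. While $\tilde y-Z'>\eta_0$, we have $\tilde y>-\frac12+\eta_0$ and $Z'<\frac12$. During that time $U'$ does not grow and $Z'$ is not pushed down, so $\tilde y-Z'$ increases by at most $2\eta_0$. With the symmetric argument, $|\tilde y-Z'|\le3\eta_0$.

After a further time $\ln^2n$, we have $Z'=Z$. Since $\Lambda\eta_0\to\infty$, condition (a) then holds with $\eta=5\eta_0$. Also $\eta\delta^{-1/3}\to0$, so Lemma 5 applies.

*The case $\tilde b_+\tilde b_-<0$.* This can occur only on an initial segment of the window. Inverting (4.6) shows that $[\tilde b_+,-\tilde b_-]^T$, read backwards in time, obeys (4.6) with $-g$ in place of $g$. The preceding argument thus applies to the reversed path, with error $\mathcal E^*$.

Finally, the discarded stretches have total length $O(\ln^2n)$. They contain $O(\ln^4n)$ switches. By the Gaussian tail of Brownian local time, they also carry $O(\ln^2n)$ local time, simultaneously in all windows. ∎

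### D. Proof of Theorem 1 and Corollary 1

Call a window *eligible* if $W(m)/\sqrt n\in\mathcal C$ and $|\Delta(W(m))|\le n^{0.34}$. Every active window is eligible, as is every window in which $L$ grows.

The function $\Delta/\varsigma^{2/3}$ has nonzero gradient near $\mathcal C\cap\{\Delta=0\}$, and $W(m)/\sqrt n$ has a bounded density. By (4.9), the law of $B_0$ restricted to the event of eligibility has density at most $C/\nu_n$. The law of the whole path $B$, so restricted, is therefore at most $(C/\nu_n)\mathbb M$.

There are $O(n/H)=O(\nu_n^2/T)$ windows. So the sum of $\mathcal E+\mathcal E^*$ over eligible windows has mean $o(\nu_n)$. Activity implies $\min_{[0,T]}|B|\le1$, an event of $\mathbb M$-measure $O(\sqrt T)$. The mean number of active eligible windows is thus

$$O(\nu_n/\sqrt T)=o(\nu_n/\ln^4n).$$

By (4.4), $D$ keeps one sign throughout a run of inactive windows. By (4.5), such a run contains at most one switch. At most two switches straddle the ends of each active window.

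Let $L^D$ be the local time of $D$ in a window, which is zero if the window is inactive. Lemma 6 and (4.9) now give

$$S_K[nt_0,nt_1]=\kappa\Lambda^{-1/3}\sum_{\rm windows}(\varsigma^2m)^{-1/3}L^D+o_P(\nu_n). \tag{4.10}$$

We next replace $L^D$ by the increment of $L$. In an eligible window, stop $W$ if it moves a distance $\sqrt H\ln n$. With probability $1-o(1)$, this happens in no window. Before stopping, $\Delta(W)-D$ has drift $O(n^{-1/2})$ and diffusion coefficient $\tilde O(n^{-1/6})$.

By (4.4), the signs of $D$ and $\Delta(W)$ differ only when $|D|\lesssim n^{1/6}$. The mean time spent there is $\tilde O(n^{1/6}\sqrt H)=\tilde O(n^{1/2})$. Tanaka's formula and the Itô isometry then bound the mean absolute difference of the two local times by $\tilde O(n^{1/4})$. The mean number of eligible windows is $O(n^{0.18})$, so the total difference is $o_P(\sqrt n)$.

The sum in (4.10) thereby becomes a Riemann sum for $\int(t\varsigma_t^2)^{-1/3}dL_t$. Since $\kappa\Lambda^{-1/3}=c_*(\ln n)^{-1/3}$, this proves (4.1).

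The process $W(nt)/\sqrt n$ has the law of $W$. By Lemma 2 and continuity, we can choose a partition of $[1,u]$ and compact subsets of $\mathcal U_1$ and $\mathcal U_2$ so that, with probability arbitrarily close to one, this process maps each piece into one of the two subsets. Add (4.1) over the pieces. By Brownian scaling, the integral over $[n,un]$ has the law of $n^{1/6}$ times the integral over $[1,u]$. This law does not involve $\Upsilon$, so the conditioning can be removed. Theorem 1 follows. ∎

For Corollary 1, a symmetric measure with $M-2$ atoms gives a point of $\mathcal T$ at which $\Delta$ vanishes with nonzero gradient. Hence $\Delta$ takes both signs on open cones. By scaling and the zero-one law for the tail of Brownian motion, $\Delta(W(t))$ takes both signs at arbitrarily large times.

Near its zeros this process is a nondegenerate Itô process, so it accumulates local time after reaching zero. Thus $\Pr\{L_u>L_1\}\to1$ as $u\to\infty$. By (2.4), a switch almost surely occurs after any given time.

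Now restore $l$ and $\sigma^2$. If $a(n)$ or $R_2(n)$ converged, so would $a(n)a^T(n)$, and the switches would force $a(n)\to0$. But then (2.2) gives $\|a(n)\|/\|a(n-1)\|\to2\mu/\sigma^2>1$, a contradiction. ∎

## V. TWO-DIMENSIONAL NOISE SUBSPACE

### A. The Stationary Scenario of [1]

For $M=2$, the vectors $e_\pm$ are the normalized polynomials $(1\pm z)h(z)$, and $\varsigma$ is constant. The limit in (2.4) becomes

$$c_*\,\varsigma^{1/3}\int_1^ut^{-1/3}\,d\ell_t,$$

where $\ell$ is the local time of a standard Brownian motion started at zero. By the arcsine law, it is positive with probability $\frac2\pi\arccos u^{-1/2}$. The probability of a switch between $n$ and $2n$ is therefore at least $\frac12-o(1)$, at every fixed signal-to-noise ratio.

The experiment of [1] has $N=6$ and frequencies $0.4\pi$ and $0.48\pi$. Here (2.3) gives $\varsigma^2\approx11.0$, so that $c_*\varsigma^{1/3}\approx0.84$.

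### B. Forward-Backward Averaging

Forward-backward averaging replaces $R(k)$ by $R^e(k)$. This changes the matrix by only $\tilde O(1/k)$, but it changes the order of the count.

*Theorem 2:* Let $M=2$, let assumption 1) hold, and use $R^e(k)$ in place of $R(k)$ in the update of $a(k)$. For almost every $a(0)$, and fixed $K>0$ and $u>1$, $S_K[n,un]$ converges in distribution to the number of zeros in $[1,u]$ of

$$F(t)=\int_0^t\frac{B_s}{s}\,ds.$$

Here $B$ is a standard Brownian motion started at zero. The limit has mean $(\ln u)/2\pi$.

*Proof:* The two parities now evolve separately. The proof of Lemma 1, applied to each, shows that for almost every $a(0)$ the direction of $a_\pm(k)$ is within $\tilde O(k^{-1/2})$ of that of $e_\pm$. Almost surely, for large $k$, we then have

$$Y(k)-Y(k-1)=\Delta(W(k))/k+\tilde O(k^{-0.74}).$$

Thus the interpolated path $Y(nt)/(\varsigma\sqrt n)$ and its derivative converge in law to $(F,F')$, uniformly on $[1,u]$. The zeros of the Gaussian process $F$ in $[1,u]$ are almost surely simple and interior, so each yields exactly one switch.

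The process $e^{-s/2}F(e^s)$ is stationary with variance $2$, and its derivative has variance $1/2$. Rice's formula gives $1/2\pi$ zeros per unit of $s$. ∎

## VI. CONCLUSIONS

For sinusoids in i.i.d. log-concave noise with a repeated noise eigenvalue, and for almost every initial vector, the first unit of [1] finds the noise subspace but never selects a vector in it. The number of its symmetry switches obeys the limit law (2.4). For a two-dimensional noise subspace, removing the end effect in the data covariance matrix makes the count on $[n,un]$ bounded in probability.

These results are asymptotic. The proof locates the barriers only to relative order $\ln\ln n/\ln n$, so (2.4) should not be read as an accurate prediction for short records. We have not analyzed the switching of the higher units, sliding windows, or forgetting factors.

## APPENDIX

We prove Lemma 5, starting with the distribution of $Z$. The measure $\mathbb M$ is invariant under time shifts, the construction of $Z$ commutes with them, and $\mathbb M(\ell_s)=s$ for $s\ge0$.

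*Lemma A.1:* As $\eta\to0$,

$$\sup_{|w|\le1}\Pr\{|Z_0|\le\eta\mid B_0=w\}=O(\eta),\qquad\mathbb M\big(|B_0|;\,|Z_0|<\eta\big)=2\eta\,(\kappa+o(1)). \tag{A.1}$$

*Proof:* Let $p(x,w)$ be the probability that integrated standard Brownian motion, with initial position $x\in(0,1)$ and velocity $w$, reaches $0$ before $1$. By hypoellipticity, $p$ is smooth in the open strip. Bicout and Burkhardt [11] (see also [12, (52)]) found that, for $w>0$,

$$p(x,w)=1-p(1-x,-w)=\frac1{2\pi}\int_x^1\frac{\exp[-2w^3/(9(y-x))]}{(y-x)^{2/3}\,[y(1-y)]^{1/6}}\,dy. \tag{A.2}$$

We have rescaled their formula from variance rate two to variance rate one.

We use the duality between reflection and absorption (cf. [13]). Follow the free path $z+X_s$ backwards from $s=0$. Suppose it reaches $-\frac12$ before $\frac12$. At that time $Z$ is not below it. Afterwards $Z$ is pushed down only when $Z=\frac12$, so $Z_0\ge z$. In the opposite case, $Z_0\le z$. Since $p$ is continuous,

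$$\Pr\{Z_0>z\mid B_0=-w\}=p(z+\tfrac12,w),\qquad|z|<\tfrac12.$$

Smoothness gives the first claim. Integrating (A.2) gives

$$\int_0^\infty w\,p(x,w)\,dw=\frac{(9/2)^{2/3}\,\Gamma(2/3)}{6\pi}\int_x^1\frac{dy}{[y(1-y)]^{1/6}}.$$

Take the difference between $x=\frac12-\eta$ and $x=\frac12+\eta$, and double it to account for both signs of $B_0$. The integrand equals $2^{1/3}$ at $y=\frac12$, and $(9/2)^{2/3}2^{1/3}/3=(3/2)^{1/3}$. ∎

*Proof of Lemma 5:* A *visit* is a connected component of $\{s:|Z_s|<\eta\}$. It is *clean* if $B$ has no zero in its closure. During a clean visit, $Z$ crosses the strip monotonically. Let $Q^\eta(s)$ count the zeros of $Z$ in $(0,s]$ that lie in clean visits. As $\eta\downarrow0$, it increases to a limit $Q^0(s)$.

*Step 1: The mean number of clean visits.* The integral of $|B|$ over a clean visit is $2\eta$. By stationarity,

$$2\eta\,\mathbb M(Q^\eta(1))=\mathbb M\big(|B_0|;\ 0\text{ lies in a clean visit}\big).$$

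Given $B_0=w$, a visit containing $0$ is clean if $|B_s|\ge|w|/2$ for all $|s|\le5\eta/|w|$. This condition fails with probability at most $2e^{-|w|^3/(40\eta)}$. Use this bound for $|w|>\eta^{1/4}$, and the first part of (A.1) for smaller $|w|$. Unclean visits then contribute $o(\eta)$ to the second quantity in (A.1). Hence

$$\mathbb M(Q^\eta(1))\uparrow\mathbb M(Q^0(1))=\kappa.$$

*Step 2: A law of large numbers.* Brownian motion is recurrent, so the unit time shift is ergodic for $\mathbb M$ [14]. By the Hahn–Banach theorem, the differences $f-f\circ\text{shift}$ with $f\in L^1(\mathbb M)$ are therefore dense among integrable functions with integral zero. Applying this to $Q^0(1)-\kappa\ell_1$ gives $\mathbb M|Q^0(s)-\kappa\ell_s|=o(s)$.

Both $Q^0$ and $\ell$ are monotone. Divide $[0,T]$ into $j$ equal parts. By scaling, the largest increment of $\ell$ over these parts has integral $T\epsilon_j$. Here $\epsilon_j$ is independent of $T$ and tends to zero by dominated convergence. It follows that

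$$\mathbb M\Big(\sup_{0\le s\le T}|Q^\eta(s)-\kappa\ell_s|\Big)=o(T). \tag{A.3}$$

*Step 3: The remaining switches.* By (a), every switch lies in a visit. By (a) and (b), every clean visit inside $[s',s'']$ contains exactly one switch.

Call a time *critical* if $B=0$ and $|Z|\le\eta$. Consider a switch in an unclean visit, other than the first or last switch. There is a critical time between the start of the preceding switch and the end of the following one. If either neighbor lies in the same visit, this follows from (b). Otherwise the whole unclean visit lies between the two neighbors.

Put $r=\delta^{1/3}$. At the first critical time $s\ge0$, open an interval. Close it when $|B|=r$ or when a time $r^2$ has elapsed, whichever comes first. Open the next interval at the next critical time, and let $Q'$ be the number opened by time $T$.

These intervals cover the critical times in $[0,T]$. On each of them $X$ varies by at most $r^3=\delta$, so none contains a switch. Each therefore accounts for at most four of the switches just considered.

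Throughout these intervals, $|B|\le r$ and $|Z|\le2\eta$. By the strong Markov property, each has conditional mean length $cr^2$. Stationarity and (A.1) give

$$cr^2\,\mathbb M(Q')\le(T+1)\,\mathbb M\{|B_0|\le r,\ |Z_0|\le2\eta\}\le CT\eta r.$$

Thus $\mathbb M(Q')=O(T\eta\delta^{-1/3})=o(T)$. The lemma follows with

$$\mathcal E=4Q'+2\sup_{0\le s\le T}|Q^\eta(s)-\kappa\ell_s|.\qquad∎$$
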